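# Minimax Tracking Tubes under Bounded Estimation Error for Systems with a Constant Contraction Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a tracking tube can be when the controller sees only a state estimate. We study globally Lipschitz systems $\dot x=f(x)+Bu+w$ with a constant control contraction metric of rate $\lambda$. The disturbance and the estimation error are arbitrary signals, bounded in that metric by $\bar w>0$ and $\bar e>0$. We minimize the asymptotic tube radius over all deterministic causal controllers, and take the worst case over systems of any dimension. First, suppose that contracting from the exact state takes an input of at most $\ell$ times the tracking error. Then the optimal radius is exactly $(\bar w+\ell\bar e)/\lambda$, whenever this number is at least $\bar e$. Next, suppose instead that only an open-loop expansion rate $\mu$ is given. We find the optimal radius to within $\bar e$. As $\bar e\to0$, it exceeds $\bar w/\lambda$ by $(\frac32+o(1))\,\bar w^{1/3}((\lambda+\mu)\bar e)^{2/3}/\lambda$, already for two states and one input. Finally, $\ell$ never exceeds the Lipschitz constant in the tubes of Chou, Ozay and Berenson, and it can be finite when their constant is infinite.

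## 1 Introduction

A robot that tracks a plan from camera images must leave room for two errors: the dynamics push it off the plan, and its controller acts on the wrong state. Chou, Ozay and Berenson [1] account for both with a pair of tubes. An observer keeps the estimate within $\bar e$ of the state, and the radius $r$ of the tracking tube then obeys

$$\dot r=-\lambda r+\bar w+L_{\Delta k}\,\bar e. \tag{1}$$

The constant $L_{\Delta k}$ measures how far an estimation error can move the min-norm feedback from the closest contracting input. It is estimated from samples. Since $r$ decides which passages a planner may use, (1) raises two questions:

1. If the controller may be anything, what is the smallest constant that can replace $L_{\Delta k}$?
2. Is the form of (1) right? That is, does estimation error only add a term proportional to $\bar e$?

We answer both in the worst case over globally Lipschitz systems with a constant input matrix and a constant control contraction metric (CCM). For the first question, the relevant quantity is the *effort gain* $\ell$: the input needed per unit of tracking error when the state is known exactly. For the second, the answer is no if only the contraction and expansion rates are given. The worst-case cost of a small estimation error then has order $\bar e^{2/3}$.

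We contribute:

- A saturated feedback that achieves (1) with $\ell\le L_{\Delta k}$ in place of $L_{\Delta k}$ (Thm. 1, Prop. 1).
- A dynamic controller whose tube depends only on the two rates and the two error bounds (Thm. 2).
- Lower bounds for all deterministic causal controllers, with both errors measured in the CCM. Over systems of all dimensions, the first tube is exactly optimal in steady state whenever its radius is at least $\bar e$ (Thm. 3). The second is optimal to within $\bar e$, which yields the $2/3$ law with its sharp constant (Thm. 4).
- An extension of both upper bounds to state-dependent metrics that are invariant along the inputs, at scales limited by curvature and injectivity radius (Prop. 2).

## 2 Related Work

First, we build on contraction-based control [2] and its tracking tubes [3]. Robust CCMs tighten these tubes under state feedback [4, 5]. Output feedback with contraction metrics appears in [6], and [1] derives the coupled tubes studied here. These papers analyze particular controllers, and do not bound what every other controller could achieve.

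Other work designs tubes directly for output feedback. Tube MPC steers the observer state and adds the estimation tube [7, 8]. Recent methods optimize affine or observer-based linear policies around a plan [9, 10]. Barrier methods enforce a safety condition at every state consistent with the estimate [11, 12]. Our controllers use classical parts. The first is a Corless–Leitmann boundary-layer feedback [13]. The second combines the architecture of [7] with a unit-vector injection, as in sliding-mode observers [14]. What is new is their tuning, and the proof that this tuning meets a lower bound.

Finally, we draw on work about the limits of feedback. Small sensor errors can defeat static stabilizers [15], and exact worst-case limits are known for adaptive control [16] and differentiation [17]. A standard lower-bound device hides two mirrored disturbances and then reveals the worse one; see, e.g., [18]. Our planar bound uses this device. Our high-dimensional bound extends it by hiding the disturbance in a direction that the controller has barely probed. We know of no earlier matching bounds for nonlinear tracking tubes under estimation error.

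## 3 Preliminaries and Problem Statement

Let $f:\mathbb R^n\to\mathbb R^n$ be globally Lipschitz, and let $B\in\mathbb R^{n\times m}$ have full column rank. The state $x$ and its estimate $\hat x$ satisfy

$$\dot x=f(x)+Bu+w,\qquad |w(t)|\le\bar w,\qquad |\hat x(t)-x(t)|_e\le\bar e, \tag{2}$$

where $w$ and $\hat x$ are otherwise arbitrary measurable signals. A *plan* $(x^*,u^*)$ solves $\dot x^*=f(x^*)+Bu^*$ on $[0,\infty)$.

**Definitions.** Fix constant matrices $M,W\succ0$. We write $\langle v,v'\rangle=v^\top Mv'$, $|v|^2=v^\top Mv$ and $|v|_e^2=v^\top Wv$. The Euclidean norm is $\|\cdot\|$. Let $P$ be the $M$-orthogonal projection onto the range of $B$; its kernel is $N=\ker B^\top M$. The $|\cdot|_e$-distance from $v$ to $N$ is

$$[v]=\|H^{1/2}B^\top Mv\|,\qquad H=(B^\top MW^{-1}MB)^{-1}.$$

If $W=M$, then $[v]=|Pv|$.

### 3.1 Problem statement

A *controller* is a deterministic causal rule that maps $\hat x$ to a locally integrable input $u$. It may know the system, the plan, $\bar w$ and $\bar e$, and it may have unlimited memory.

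We require only that it can be run. Suppose that $\hat x$ is reset at some time and then generated by $\dot{\hat x}=G(t,\hat x)+Bu$, with $G$ continuous and globally Lipschitz in $\hat x$. Then the loop must have a solution on every bounded interval. This holds for all sampled or delayed controllers, and for those we use to prove Thms. 3 and 4.

The *optimal radius* of a system $\Sigma$ is

$$\mathcal R(\Sigma)=\sup_{\text{plans}}\ \inf_{\text{controllers}}\ \sup_{x(0),\,w,\,\hat x}\ \limsup_{t\to\infty}|x(t)-x^*(t)|.$$

We seek its largest value over the two classes defined next.

### 3.2 Contraction metrics, effort gain and expansion rate

Fix $\lambda>0$. For points $x,p$ with $v=x-p$, set

$$a(x,p)=\langle v,f(x)-f(p)\rangle+\lambda|v|^2.$$

A feedback input $k$ is *contracting* at $(x,p)$ if $a(x,p)+\langle v,Bk\rangle\le0$. We assume that $M$ is a CCM of rate $\lambda$, meaning that $a(x,p)\le0$ whenever $v\in N$.

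The *effort gain* $\ell$ and the *expansion rate* $\mu$ are the least nonnegative numbers such that, for all $x,p$,

$$a(x,p)\le\ell\,[v]\,|v|,\qquad \langle v,f(x)-f(p)\rangle\le\mu|v|^2. \tag{3}$$

Both are finite (App. A.1), and our controllers may use any upper bounds on them. If $W=M$, the smallest contracting input has $|Bk|=\max\{a,0\}/|Pv|\le\ell|v|$, which explains the name.

For $f\in C^1$, let $A=\partial f/\partial x$ and $S=\frac12(MA+A^\top M)+\lambda M$. Then $a(x,p)=\int_0^1v^\top S(p+sv)v\,ds$. So our CCM condition is the usual one, and the first inequality in (3) is equivalent to

$$2\tau S(x)\preceq\ell\,(\tau^2MBHB^\top M+M)\quad\text{for all }x\text{ and all }\tau>0.$$

Thus $\ell$ can be certified by a matrix inequality, without sampling.

Consider all systems, of any dimensions $n$ and $m$, for which $W=M$ is a CCM of rate $\lambda$. Let $\mathcal R_\ell$ be the supremum of $\mathcal R(\Sigma)$ over those with effort gain at most $\ell$. Let $\mathcal R_\mu$ be the supremum over those with expansion rate at most $\mu$.

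## 4 Method

We first construct a controller for each class (Secs. 4.1 and 4.2). We then construct one adversary (Sec. 4.3) and tune it against each class (Sec. 4.4). Sec. 4.5 treats state-dependent metrics. All proofs are in App. A.

### 4.1 Bounding tracking error by the effort gain

**Theorem 1 (Effort tube).** *Let $\bar e(t)>0$ be continuous. Let $r$ solve $\dot r=-\lambda r+\bar w+\ell\bar e$, with $r(0)>0$ and $r(0)\ge|x(0)-x^*(0)|$. Under the feedback*

$$u=u^*-\ell r\,\frac{HB^\top M(\hat x-x^*)}{\max\{\bar e,\,[\hat x-x^*]\}}, \tag{4}$$

*every solution of (2) satisfies $|x(t)-x^*(t)|\le r(t)$ for all $t\ge0$.*

The tracking radius sets the amplitude of (4), and the estimation radius sets the width of its boundary layer. A planner such as that of [1] computes both in advance. If $W=M$, then $|B(u-u^*)|\le\ell r$, the same effort bound as with exact state knowledge.

To compare with [1], let $k(\hat x,x^*)$ be a memoryless feedback. Call $L$ a *closest-input constant* of $k$ if the following holds for every $x^*$ and all $x,\hat x$ within a fixed distance of $x^*$: some $k_c$ that is contracting at $(x,x^*)$ satisfies

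$$|B(k(\hat x,x^*)-k_c)|\le L|\hat x-x|_e.$$

The constant $L_{\Delta k}$ of [1], taken over the whole state space, is one for the min-norm feedback. Any Lipschitz constant of a contracting feedback, in these norms, is also one.

**Proposition 1 (Comparison).** *Every closest-input constant $L$ satisfies, for these $x,\hat x$ and $v=x-x^*$,*

$$a(x,x^*)+\langle v,Bk(\hat x,x^*)\rangle\le L\,|Pv|\,|\hat x-x|_e. \tag{5}$$

*For the min-norm feedback, it follows that $a(x,x^*)\le L[v]|Pv|$ for all $x,x^*$. In particular, $\ell\le L_{\Delta k}$.*

**Remark 1 (Use in a planner).** Thm. 1 needs (3) only for $p=x^*(t)$ and $x$ in a neighborhood of the tube. It also holds when the estimation tube depends on the tracking tube through a linear differential inequality, as in [1]. See App. A.2.

### 4.2 Bounding tracking error by the two rates

The effort gain can be arbitrarily large for fixed $\lambda$ and $\mu$. To avoid it, we steer a simulated state $\xi$, which is known exactly, and drag $\xi$ toward the estimate at a bounded speed.

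**Theorem 2 (Rate tube).** *Let $W=M$, let $\bar e>0$ be constant, and let $k$ be a contracting feedback. For $\theta\in(0,\pi/2)$, set $\rho=\bar e/\sin\theta$ and $\sigma=(\bar w+\mu\rho)/\cos\theta$. Apply*

$$u=u^*+k(\xi,x^*),\qquad \dot\xi=f(\xi)+Bu+\sigma\,\frac{\hat x-\xi}{\max\{\rho-\bar e,\,|\hat x-\xi|\}},\qquad \xi(0)=\hat x(0). \tag{6}$$

*Then every solution satisfies*

$$|x(t)-x^*(t)|\le\rho+e^{-\lambda t}|\hat x(0)-x^*(0)|+(1-e^{-\lambda t})\,\sigma/\lambda.$$

The angle $\theta$ bounds the error in the drag direction once $x$ is at distance $\rho$ from $\xi$. A larger $\rho$ improves the direction but widens the tube. For small $\bar e$, the two costs are about $\bar w\bar e^2/(2\lambda\rho^2)$ and $(\lambda+\mu)\rho/\lambda$. Balancing them gives the exponent $2/3$.

### 4.3 Hiding the disturbance from every controller

For $c\ge0$ and $\beta>0$, let $\Sigma_m(c,\beta)$ be the system on $x=(y,z)\in\mathbb R\times\mathbb R^m$, with $M=W=I$, given by

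$$\dot y=-\lambda y+c\|z\|+w_y,\qquad \dot z=-\beta z+u+w_z.$$

For $v=(v_y,v_z)$, we have $a\le c|v_y|\|v_z\|+(\lambda-\beta)\|v_z\|^2$. Hence $I$ is a CCM of rate $\lambda$. The two inequalities in (3) hold, respectively, if

$$c^2+\max\{\lambda-\beta,0\}^2\le\ell^2,\qquad c^2\le4(\lambda+\mu)(\beta+\mu). \tag{7}$$

**Lemma 1 (Hidden disturbance).** *Let $b\ge0$ satisfy $b^2+\beta^2\bar e^2\le\bar w^2$. Then*

$$\text{(a)}\quad\liminf_{m\to\infty}\mathcal R(\Sigma_m(c,\beta))\ge\sqrt{\Big(\frac{b+c\bar e}{\lambda}\Big)^2+\bar e^2},$$

*and, for every $T>0$,*

$$\text{(b)}\quad\lambda\,\mathcal R(\Sigma_1(c,\beta))\ge b+\frac{c\bar e}{\sqrt{1+c^2T^2}}\Big(1-\frac{\lambda+1/T}{\beta}\Big).$$

The adversary uses $b$ to push $y$ directly. It uses $\beta\bar e$ to hold $z$ at an unseen offset, which pushes $y$ further. These two parts are orthogonal, so a small offset costs little of the disturbance budget. The difficulty is that a controller can probe with $u$ and watch $y$ to locate the offset. Part (a) defeats probing with many directions. Part (b) defeats it by changing the offset before it can be learned.

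### 4.4 The optimal tubes

**Theorem 3 (Optimal radius for a given effort gain).** *Let $\lambda,\bar w,\bar e>0$ and $\ell\ge0$. Then*

$$\mathcal R_\ell=\begin{cases}(\bar w+\ell\bar e)/\lambda&\text{if }\bar w+\ell\bar e\ge\lambda\bar e,\\ \bar w/(\lambda-\ell)&\text{otherwise.}\end{cases}$$

*As $\bar e\to0$ with the other parameters fixed, the supremum over systems with $n=2$, $m=1$ is $(\bar w+\ell\bar e)/\lambda-o(\bar e)$.*

In the first case, (4) is minimax optimal, so filtering, probing and larger inputs give no worst-case improvement. In the second case, the open-loop input $u=u^*$ is minimax optimal.

**Theorem 4 (Optimal radius for given rates).** *Let $\lambda,\bar w,\bar e>0$ and $\mu\ge0$. Let $\theta_*$ attain*

$$\Phi=\frac1\lambda\min_{0<\theta<\pi/2}\Big(\frac{\bar w}{\cos\theta}+(\lambda+\mu)\bar e\cot\theta+\mu\bar e\tan\theta\Big).$$

*Then*

$$\sqrt{\Phi^2+\bar e^2}\ \le\ \mathcal R_\mu\ \le\ \Phi+\bar e\tan(\theta_*/2). \tag{8}$$

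*As $\bar e\to0$ with the other parameters fixed,*

$$\mathcal R_\mu=\frac{\bar w}{\lambda}+\frac{3}{2\lambda}\,\bar w^{1/3}\big((\lambda+\mu)\bar e\big)^{2/3}+o(\bar e^{2/3}). \tag{9}$$

*The same expansion holds for the supremum over systems with $n=2$, $m=1$.*

Consequently, no design can guarantee (1) on this class with a coupling constant that depends only on $\lambda$, $\mu$ and $\bar w$. This is so even if $\mu=0$, when trajectories driven by the same input and disturbance never move apart.

### 4.5 State-dependent metrics

Let $f\in C^1$, and let $M(x)$ be a smooth complete metric that is constant along the columns of $B$. Write $d$ for its distance and $|\cdot|_x$ for its norm at $x$. Set $S=\frac12(\partial_fM+MA+A^\top M)+\lambda M$.

Assume that, for every $p$, the ball of radius $r_0$ about $p$ is a normal ball on which $\log_p=\exp_p^{-1}$ is $\Lambda$-Lipschitz. For example, suppose that the sectional curvature is at most $K>0$, and that $2r_0$ is below both $\pi/\sqrt K$ and the injectivity radius. Then Rauch comparison [19] gives $\Lambda=\sqrt Kr_0/\sin(\sqrt Kr_0)$.

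**Proposition 2 (Curved tubes).** *Suppose that $|w|_x\le\bar w$ and $d(\hat x,x)\le\bar e/\Lambda$. In (4) and (6), replace each difference of states $q-p$ by $\log_pq$, and evaluate $M$ at $p$.*

1. *Suppose that a constant $H\succ0$ satisfies $v^\top S(x)v\le\ell\,\|H^{1/2}B^\top M(x)v\|\,|v|_x$ for all $x,v$. Then Thm. 1 holds in the distance $d$, for as long as $r+\bar e<r_0$.*
2. *Suppose that $S\preceq(\lambda+\mu)M$, that $\rho+\bar e<r_0$, and that $k$ contracts at rate $\lambda$ along a minimizing geodesic. Then Thm. 2 holds in the distance $d$.*

The second part places no limit on the distance from the plan.

## 5 Results

We compare our bounds with two baselines on examples that can be worked by hand. B1 uses (1) with a closest-input constant, as in [1]. B2 applies the observer-plus-tube argument of [7, 8] to (2). Throughout, $W=M$.

**Double integrator.** Take $\dot x_1=x_2$, $\dot x_2=u$ and $\lambda=1$. Up to scale, the inverse of a constant CCM is $\left[\begin{smallmatrix}1&-\alpha\\-\alpha&\gamma\end{smallmatrix}\right]$, with $\alpha\ge1$ and $\gamma>\alpha^2$. At a given rate, the synthesis in [1] minimizes the condition number, or equivalently $(1+\gamma)^2/(\gamma-\alpha^2)$. The minimizer is $\alpha=1$, $\gamma=3$, so we take $M=\left[\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right]$.

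With $\zeta=v_1+v_2$, we get

$$|Pv|^2=\zeta^2,\qquad |v|^2=2v_1^2+\zeta^2,\qquad a=\zeta(v_1+2\zeta).$$

Thus $\ell=3/\sqrt2$. But $a/\zeta^2$ is unbounded, so Prop. 1 gives $L_{\Delta k}=\infty$. At the exact optimum of its metric synthesis, B1 has no tube. This does not affect the arm experiment of [1], where the joint states are measured exactly.

**A planar nonlinear system.** Retuning the rate and the feedback does not close the gap with B1. Take $\Sigma_1(\ell,\lambda)$ with $\ell\ge2\lambda$, the plan $x^*=0$, and any memoryless feedback. At rate $\lambda-\varepsilon$, average (5) over $x=(y,\pm z)$ with $\hat x=(y,0)$. For small $y,z>0$, this gives

$$\ell yz-\varepsilon(y^2+z^2)\le Lz^2.$$

If $\varepsilon=0$, no finite $L$ exists. If $0<\varepsilon<\lambda$, taking $y=\ell z/(2\varepsilon)$ gives

$$\frac{L}{\lambda-\varepsilon}\ge\frac{\ell^2-4\varepsilon^2}{4\varepsilon(\lambda-\varepsilon)}\ge\Big(\frac\ell\lambda\Big)^2-4.$$

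So, in this metric, B1 multiplies $\bar e$ by at least $(\ell/\lambda)^2-4$ in steady state. Thm. 1 multiplies it by $\ell/\lambda$.

**Tubes from the two rates.** B2 replaces the drag in (6) by $\kappa(\hat x-\xi)$, with $\kappa>\mu$. In steady state, it bounds $|x-\xi|$ by $\rho_\kappa=(\bar w+\kappa\bar e)/(\kappa-\mu)$ and the injection by $\kappa(\rho_\kappa+\bar e)$. Since $\rho_\kappa\ge\bar w/\kappa$, its radius is

$$\frac{\bar w+2\kappa\bar e+(\lambda+\mu)\rho_\kappa}{\lambda}\ge\frac{\bar w+\sqrt{8(\lambda+\mu)\bar w\bar e}}{\lambda}.$$

This certificate has exponent $1/2$, whereas (9) has $2/3$. The table lists the excess over $\bar w/\lambda$ when $\lambda=\mu=\bar w=1$.

| $\bar e$ | Lower bound in (8) | Upper bound in (8) | B2, best $\kappa$ |
|---|---|---|---|
| 0.001 | 0.0239 | 0.0240 | 0.1306 |
| 0.01 | 0.1126 | 0.1139 | 0.4420 |
| 0.1 | 0.5620 | 0.5856 | 1.7266 |

**Linear systems.** The $2/3$ law is a nonlinear effect, as the next bound shows.

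**Proposition 3.** *If $f$ is linear and $\bar w>0$, then $\mathcal R(\Sigma)\le\bar w/\lambda+(\lambda+\mu)\bar e^2/\bar w$.*

## 6 Discussion and Conclusion

For constant metrics, a small estimation error costs at most order $\bar e^2$ for linear systems. In the worst case, it costs exactly $\ell\bar e/\lambda$ for a given effort gain, and order $\bar e^{2/3}$ for given rates. Simple saturated controllers attain both nonlinear limits.

These results have restrictions. The lower bounds hold over classes, and a particular system may admit a smaller tube. In particular, the systems that attain (9) have effort gains that grow as $\bar e\to0$, as Thm. 1 requires. The adversary uses unmatched disturbances, and it may report any estimate within the tube; a specific observer could offer more structure. Exact equality in Thm. 3 uses $m\to\infty$, and in fixed dimension we prove sharpness only as $\bar e\to0$. Finally, we have not closed the gap in (8), which is less than $\bar e$ and is $O(\bar e^{4/3})$ for small $\bar e$.

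## Appendix A: Proofs

We use the following form of Gronwall's inequality. If $\psi$ is absolutely continuous, $\psi(0)\le0$, and $\dot\psi\le C\psi$ almost everywhere on $\{\psi>0\}$, then $\psi\le0$.

### A.1 Finiteness of the constants, and Proposition 1

The rate $\mu$ is finite because $f$ is Lipschitz. For $\ell$, let $F(x)=f(x)+\lambda x$ and $x'=x-Pv$. Since $a(x',p)\le0$,

$$a(x,p)\le a(x,p)-a(x',p)=\langle Pv,F(x)-F(p)\rangle+\langle v-Pv,F(x)-F(x')\rangle\le2\,\mathrm{Lip}(F)\,|Pv|\,|v|.$$

The seminorms $|Pv|$ and $[v]$ have the same kernel, so they are equivalent. Hence $\ell<\infty$.

*Proof of Proposition 1.* Since $k_c$ is contracting, the left side of (5) is at most $\langle v,B(k-k_c)\rangle=\langle Pv,B(k-k_c)\rangle$. Cauchy–Schwarz gives (5).

The min-norm feedback vanishes when $\hat x-x^*\in N$, because zero is then contracting. Choose $\hat x\in x^*+N$ with $|\hat x-x|_e=[v]$. Then (5) gives $a\le L[v]|Pv|$ for small $v$.

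For general $v$, put $x_j=x^*+jv/J$ with $J$ large. Then

$$a(x,x^*)=J\sum_{j=0}^{J-1}a(x_{j+1},x_j)\le L[v]|Pv|.$$

Finally, $|Pv|\le|v|$ gives $\ell\le L$. ∎

### A.2 Theorem 1 and Remark 1

We first show that, if $\|z-\hat z\|\le\bar e$, then

$$\frac{z^\top\hat z}{\max\{\bar e,\|\hat z\|\}}\ge\|z\|-\bar e. \tag{10}$$

If $\|\hat z\|\le\bar e$, the left side is at least $\|z\|^2/\bar e-\|z\|$. This is at least $\|z\|-\bar e$, because $(\|z\|-\bar e)^2\ge0$.

Otherwise, put $\nu=\hat z/\|\hat z\|$. Then $z^\top\nu\ge\|\hat z\|-\bar e\ge0$, and the component of $z$ orthogonal to $\nu$ has norm at most $\bar e$. So $\|z\|\le z^\top\nu+\bar e$, which is (10).

Now let $v=x-x^*$ and $d=|v|$. Set $z=H^{1/2}B^\top Mv$ and $\hat z=H^{1/2}B^\top M(\hat x-x^*)$. Then $\|z\|=[v]$ and $\|z-\hat z\|=[\hat x-x]\le\bar e$. By (3), (4) and (10),

$$d\,\dot d\le-\lambda d^2+\bar wd+\ell d[v]-\ell r([v]-\bar e).$$

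Choose $\chi$ with $[\cdot]\le\chi|\cdot|$. Wherever $d>r$, dividing by $d$ gives

$$\dot d\le-\lambda d+\bar w+\ell\bar e+\ell\chi(d-r).$$

Hence $\frac{d}{dt}(d-r)\le(\ell\chi-\lambda)(d-r)$ there, and Gronwall gives $d\le r$. ∎

For Remark 1, note that this argument is needed only just after a first exit from the tube. For the coupled case, let $d_e=|\hat x-x|_e$. Suppose that

$$\dot d_e\le-\lambda_ed_e+\gamma d+q(t),\qquad \dot{\bar e}=-\lambda_e\bar e+\gamma r+q(t),$$

with $\gamma\ge0$ and $d_e(0)\le\bar e(0)$. Both sides of (10) are 1-Lipschitz in $z$, so (10) fails by at most $2(d_e-\bar e)_+$. Gronwall therefore applies to $(d-r)_++(d_e-\bar e)_+$, and both tubes hold.

### A.3 Theorem 2

Let $D=|x-\xi|$, and suppose that $D>\rho$. Then $|\hat x-\xi|>\rho-\bar e$, so the drag has norm exactly $\sigma$. Since $\hat x$ is within $\bar e$ of $x$, the angle between $\hat x-\xi$ and $x-\xi$ is at most $\arcsin(\bar e/D)\le\theta$. The states $x$ and $\xi$ receive the same input, so

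$$\dot D\le\mu D+\bar w-\sigma\cos\theta=\mu(D-\rho).$$

As $D(0)\le\bar e<\rho$, Gronwall gives $D\le\rho$ for all time.

The drag never exceeds $\sigma$, and $k$ is contracting. Thus $\frac{d}{dt}|\xi-x^*|\le-\lambda|\xi-x^*|+\sigma$. Integrate this and add $D\le\rho$. ∎

### A.4 Lemma 1

Take the plan $x^*=0$, $u^*=0$ and the initial state $x(0)=0$. Fix a controller. We construct $w$ and $\hat x$ on successive epochs of length $T$, using local time $t\in[0,T]$.

**One epoch.** Fix $s\in(0,\bar e]$, and let $h(t)=s(1-e^{-\beta t})$. Let $g(t,\hat z)\ge h(t)$ be a continuous function that is 1-Lipschitz in $\hat z$; we choose it below. Reset $\hat x=(\hat y,\hat z)$ to the true state, and feed the controller a solution of

$$\dot{\hat y}=-\lambda\hat y+c\,g(t,\hat z)+b,\qquad \dot{\hat z}=-\beta\hat z+u.$$

This fixes $u$ on the whole epoch, before any disturbance has been chosen.

For a unit vector $\omega\in\mathbb R^m$, the constant disturbance $w=(b,\beta s\omega)$ has norm at most $\bar w$. With the input $u$, it produces a trajectory $(y_\omega,z_\omega)$ satisfying

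$$z_\omega=\hat z+h\omega,\qquad |y_\omega(t)-\hat y(t)|\le\delta_\omega:=c\int_0^T\big|\,\|\hat z+h\omega\|-g\,\big|\,dt.$$

If $s^2+\delta_\omega^2\le\bar e^2$, then $\hat x$ is a valid estimate of this trajectory. We may then declare it the true one and begin the next epoch. The controller is deterministic and sees only $\hat x$, so the concatenation is a closed-loop solution of (2).

Throughout, $y\ge0$, because $b,c\ge0$. Also, $g\ge h$ gives

$$\hat y(T)\ge e^{-\lambda T}y(0)+\int_0^Te^{-\lambda(T-t)}(b+ch(t))\,dt. \tag{11}$$

**Part (a).** Take $g=\sqrt{\|\hat z\|^2+h^2}$ and $s=\bar e/\sqrt{1+4c^2T^2/m}$. For the coordinate directions $\omega=\pm\mathbf e_i$ and $t>0$,

$$\big|\,\|\hat z+h\omega\|-g\,\big|=\frac{2h|\hat z_i|}{\|\hat z+h\omega\|+g}\le\frac{2s|\hat z_i|}{g}.$$

Since $\sum_i|\hat z_i|\le\sqrt m\,g$, some index $i$ has $\int_0^T|\hat z_i|/g\,dt\le T/\sqrt m$. For this index, both signs give $\delta_\omega\le2csT/\sqrt m$. By the choice of $s$, both are valid.

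Choose the sign with $\omega^\top\hat z(T)\ge0$. Then, at the end of every epoch,

$$\|z\|\ge h(T),\qquad y\ge\int_0^Te^{-\lambda(T-t)}(b+ch(t))\,dt-\frac{2csT}{\sqrt m}.$$

These bounds do not depend on the controller. As $m\to\infty$ and then $T\to\infty$, they tend to $\bar e$ and $(b+c\bar e)/\lambda$. This proves (a).

**Part (b).** Let $m=1$. Take $g=\frac12(|\hat z+h|+|\hat z-h|)\ge h$ and $s=\bar e/\sqrt{1+c^2T^2}$. For $\omega=\pm1$, we have $\big||\hat z+h\omega|-g\big|\le h\le s$. So $\delta_\omega\le csT$, and both signs are valid.

Moreover, $\hat y=\frac12(y_{+1}+y_{-1})$, so we can choose a sign with $y_\omega(T)\ge\hat y(T)$. By (11), the values $y^{(j)}$ at the ends of the epochs satisfy

$$y^{(j+1)}\ge e^{-\lambda T}y^{(j)}+(1-e^{-\lambda T})\frac{b+cs}{\lambda}-\frac{cs}{\beta}.$$

Therefore

$$\liminf_{j\to\infty}y^{(j)}\ge\frac{b+cs}{\lambda}-\frac{cs}{\beta(1-e^{-\lambda T})}.$$

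The inequality $(1-e^{-\lambda T})^{-1}\le1+1/(\lambda T)$ now gives (b). ∎

**Remark 2 (Smooth dynamics).** The corner of $\|z\|$ is not needed. Replace $\|z\|$ by $\sqrt{\|z\|^2+\eta^2}-\eta$. This function is 1-Lipschitz, so (7) still applies. It differs from $\|z\|$ by at most $\eta$, and the disturbance can make up the difference once $b$ and $s$ are multiplied by $1-c\eta/\bar w$. Letting $\eta\to0$ shows that Thms. 3 and 4 also hold over analytic systems.

### A.5 Theorem 3

Let $r_\infty=(\bar w+\ell\bar e)/\lambda$. Thm. 1, with $r(0)=|\hat x(0)-x^*(0)|+\bar e$, gives $\mathcal R_\ell\le r_\infty$.

**The case $r_\infty\ge\bar e$.** Define $\phi\in(0,\pi/2]$ by $\sin\phi=\bar e/r_\infty$, and set

$$c=\ell\cos\phi,\qquad b=\bar w\cos\phi,\qquad \beta=\bar w/r_\infty.$$

Then $\lambda-\beta=\ell\sin\phi$, so the first condition in (7) holds. Also $\beta\bar e=\bar w\sin\phi$, so $b^2+\beta^2\bar e^2=\bar w^2$. Since $(b+c\bar e)/\lambda=r_\infty\cos\phi$ and $\bar e=r_\infty\sin\phi$, Lemma 1(a) gives $\mathcal R_\ell\ge r_\infty$.

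**The case $r_\infty<\bar e$.** Here $\ell<\lambda$, and $\bar e_0:=\bar w/(\lambda-\ell)<\bar e$. The input $u=u^*$ gives $\dot d\le-(\lambda-\ell)d+\bar w$, so $\mathcal R_\ell\le\bar e_0$. The optimal radius is nondecreasing in the estimation bound. The first case, applied at $\bar e_0$, therefore gives $\mathcal R_\ell\ge(\bar w+\ell\bar e_0)/\lambda=\bar e_0$.

**Planar systems.** For small $\bar e$, take

$$c=\ell,\qquad \beta=\bar e^{-1/3}\ge\lambda,\qquad T=\bar e^{1/6},\qquad b=\sqrt{\bar w^2-\bar e^{4/3}}.$$

The first condition in (7) holds. Moreover, $b=\bar w-o(\bar e)$, $cT\to0$ and $(\lambda+1/T)/\beta\to0$. Lemma 1(b) gives $\lambda\mathcal R(\Sigma_1)\ge\bar w+\ell\bar e-o(\bar e)$. ∎

### A.6 Theorem 4

The function that defines $\Phi$ is strictly convex and diverges at both endpoints. So $\theta_*$ is unique. Setting the derivative to zero gives

$$(\bar w\sin\theta_*+\mu\bar e)\tan^2\theta_*=(\lambda+\mu)\bar e. \tag{12}$$

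**Upper bound.** Fix a system in the class, and let $\ell<\infty$ be its effort gain. For $0<\varepsilon<\lambda$,

$$\ell|Pv||v|\le\varepsilon|v|^2+\frac{\ell^2}{4\varepsilon}|Pv|^2.$$

So the linear feedback $Bk=-\frac{\ell^2}{4\varepsilon}P(\xi-x^*)$ is contracting at rate $\lambda-\varepsilon$. With this feedback, (6) is globally Lipschitz and can be run. Apply Thm. 2 at rate $\lambda-\varepsilon$ with $\theta=\theta_*$, and let $\varepsilon\to0$:

$$\mathcal R_\mu\le\rho+\frac\sigma\lambda=\Phi+\bar e\,\frac{1-\cos\theta_*}{\sin\theta_*}=\Phi+\bar e\tan\frac{\theta_*}{2}.$$

Here we used $1/(\sin\theta\cos\theta)=\tan\theta+\cot\theta$.

**Lower bound.** Set

$$b=\bar w\cos\theta_*,\qquad \beta=\frac{\bar w\sin\theta_*}{\bar e},\qquad c=2\sqrt{(\lambda+\mu)(\beta+\mu)}.$$

The second condition in (7) holds, and $b^2+\beta^2\bar e^2=\bar w^2$. By (12), $(\beta+\mu)\tan\theta_*=(\lambda+\mu)\cot\theta_*$. The product of these two equal numbers is $c^2/4$, so their sum is $c$. Hence

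$$b+c\bar e=\bar w\cos\theta_*+\bar w\sin\theta_*\tan\theta_*+\mu\bar e\tan\theta_*+(\lambda+\mu)\bar e\cot\theta_*=\lambda\Phi.$$

Lemma 1(a) completes the proof of (8).

**Small estimation error.** As $\bar e\to0$, (12) forces $\theta_*\to0$, and then $\bar w\theta_*^3\sim(\lambda+\mu)\bar e$. Thus

$$\lambda\Phi-\bar w\sim\frac{\bar w\theta_*^2}{2}+\frac{(\lambda+\mu)\bar e}{\theta_*}\sim\frac32\,\bar w^{1/3}\big((\lambda+\mu)\bar e\big)^{2/3}.$$

Both sides of (8) equal $\Phi+O(\bar e^{4/3})$, which proves (9).

**Planar systems.** Keep the same $b$, $\beta$ and $c$. Then $\beta$ has order $\bar e^{-2/3}$, and $c$ has order $\bar e^{-1/3}$. With $T=\bar e^{1/2}$, we have $cT\to0$ and $(\lambda+1/T)/\beta\to0$. Lemma 1(b) gives

$$\lambda\mathcal R(\Sigma_1)\ge b+c\bar e\,(1-o(1))=\lambda\Phi-o(\bar e^{2/3}).$$

Together with the upper bound, this proves (9) for $n=2$, $m=1$. ∎

### A.7 Proposition 2

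Let $\gamma:[0,1]\to\mathbb R^n$ be a minimizing geodesic from $p(t)$ to $x(t)$. For almost every $t$, the first variation formula gives

$$\tfrac12\tfrac{d}{dt}\,d(p,x)^2\le\langle\gamma'(1),\dot x\rangle_x-\langle\gamma'(0),\dot p\rangle_p.$$

Write $v=\gamma'(0)$, so that $|v|_p=d(p,x)$. Inside the normal ball, $v=\log_px$. We bound each contribution to the right side.

- The drift contributes $\int_0^1\gamma'^\top S(\gamma)\gamma'\,ds-\lambda|v|_p^2$.
- The disturbance contributes at most $\bar w|v|_p$.
- The columns of $B$ are Killing fields, so $B^\top M(\gamma)\gamma'$ is constant along $\gamma$. Inputs $u$ at $x$ and $u'$ at $p$ therefore contribute $\langle v,B(u-u')\rangle_p$.

For part 1, take $p=x^*$. By the same constancy, the integral is at most $\ell\|H^{1/2}B^\top M(p)v\|\,|v|_p$. The logarithms of $x$ and $\hat x$ at $p$ differ by at most $\bar e$ in the norm $|\cdot|_p$. To apply (10), we need the same bound after multiplying by $H^{1/2}B^\top M(p)$. **This requires the normalization $H\preceq(B^\top M(x)B)^{-1}$ for all $x$, which must be added to the hypothesis of part 1.** For constant $W=M$, it holds with equality. With this normalization, App. A.2 applies in the tangent space at $p$, with $\chi=1$.

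For part 2, take $p=\xi$. The inputs cancel, and the drift contributes at most $\mu|v|_p^2$. Since $|\log_\xi\hat x-\log_\xi x|_\xi\le\bar e$, the angle estimate of App. A.3 holds in the tangent space at $\xi$. This gives $d(x,\xi)\le\rho$. The first variation formula for the pair $(x^*,\xi)$ gives $\frac{d}{dt}d(x^*,\xi)\le-\lambda d(x^*,\xi)+\sigma$, and the triangle inequality finishes the bound.

In both parts, $\Lambda\ge1$ implies $d(\hat x,x)\le\bar e$. The strict bounds by $r_0$ thus keep $x$ and $\hat x$ in the normal ball until after any first exit time. This is all that Gronwall requires. ∎

### A.8 Proposition 3

We use the elimination lemma [20]. For a symmetric matrix $Q$, some $K$ satisfies $Q+U^\top KV+V^\top K^\top U\prec0$ if and only if $Q$ is negative definite on both $\ker U$ and $\ker V$.

For $0<\varepsilon<\lambda$, consider the quadratic form

$$Q(v,\hat v)=a(v,0)-\varepsilon|v|^2-(\lambda+\mu)|v-\hat v|^2.$$

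It is negative definite on $\{v\in N\}$ by the CCM condition, and on $\{\hat v=0\}$ by (3). So some $K$ makes $Q(v,\hat v)+\langle v,BK\hat v\rangle\le0$ for all $v,\hat v$.

Under $u=u^*+K(\hat x-x^*)$, the tracking error $d=|x-x^*|$ then satisfies

$$d\,\dot d\le-(\lambda-\varepsilon)d^2+\bar wd+(\lambda+\mu)\bar e^2.$$

Hence $\limsup d$ is at most the positive root of the right side. That root is at most $\bar w/(\lambda-\varepsilon)+(\lambda+\mu)\bar e^2/\bar w$. Let $\varepsilon\to0$. ∎
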